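# What a Coin Is Worth to the Meta-inductivist: Sharp Bounds for Binary Prediction Games with Deceivers

Claude

*Autonomous unpublished manuscript*

A collective of $k$ meta-inductivists making binary predictions can match the best of $m$ players up to a long-run loss of $1/(2k)$ in mean success (Schurz 2008). This article determines how far coin tossing improves this guarantee when up to $d$ unidentified players are deceivers who see each round's tosses before predicting, while the events and the other, honest players cannot react to the current tosses. After $n\ge\ln m$ rounds, the optimal expected regret against the best honest player is, up to absolute constant factors,

$$\sqrt{(\ln m)/n}+\min\{1/k,\ \sqrt{d/(kn)}\}.$$

This order is attained without knowledge of $d$. If $k^2\ln m=o(n)$ and $kd/n\to\infty$, the optimal regret is asymptotic to $1/(2(k+1))$. In that regime, unlimited randomization is worth exactly one additional member.

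**1. Introduction and Basic Notions.** A *meta-inductivist* bases her predictions on the predictions and track records of other players. Schurz (2008) proposes to justify induction by proving that some meta-inductivist does about as well as every accessible competitor, in whatever world she finds herself. The worlds must include those with *deceivers*, who know what use is about to be made of their advice. My question is how much such players can cost a meta-inductivist who has to answer yes or no.

A *binary prediction game* has events $e_1,\dots,e_n\in\{0,1\}$ and players $P_1,\dots,P_m$, where $m\ge2$. Their predictions for time $t$ form the *advice vector* $a_t\in\{0,1\}^m$, and the loss of $P_i$ is $l_{t,i}:=|a_{t,i}-e_t|$. A success rate is one minus an average loss. In addition there is a *collective* of $k\ge1$ meta-inductivists, each of whom sees $a_t$ and predicts 0 or 1. If a fraction $f$ of them predict 1, their mean loss is $|f-e_t|$. The case $k=1$ is that of a single meta-inductivist.

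I use one standard result about *exponential weights* (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Let the probability vector $q_t$ be proportional to the weights $\exp(-\eta\sum_{s<t}l_{s,i})$. For every loss sequence, every time $T$ and every player $P_h$,

$$\sum_{t\le T}q_t\cdot l_t\ \le\ \sum_{t\le T}l_{t,h}+\frac{\ln m}{\eta}+\frac{\eta T}{8}.\tag{1}$$

The reason is that the logarithm of the total weight falls by at least $\eta\,q_t\cdot l_t-\eta^2/8$ in round $t$. Deleting a player only lowers the total weight. So (1) remains true if players are deleted along the way, provided $P_h$ is still present in round $T$. Throughout, $\eta:=4\sqrt{(\ln m)/n}$.

**2. The Collective Approach and the Question It Leaves Open.** Inequality (1) solves the problem for a forecaster who may announce the real number $q_t\cdot a_t$. For binary predictions, Schurz (2008) offers two responses to deception.

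The *avoidance meta-inductivist* of his Section 6 follows one favorite at a time. She shuns players whose record as her favorite falls below their overall record, and she competes only with the rest. The *collective* of his Section 8 rounds a weighted average to a multiple of $1/k$. By his Theorem 5, its mean success is within $1/(2k)+\sqrt{m/n}$ of the best player's. With (1), the second term improves to $\sqrt{(\ln m)/n}$.

The obvious way to remove the term $1/(2k)$ is to round at random. But the usual analysis assumes that the coin is independent of the current event and advice (cf. Schurz 2019, chap. 6), and a single deceiver violates this assumption. One can instead use a *bandit* strategy, which learns only from the player it actually follows. This gives expected regret of order $\sqrt{m/n}$ against honest players (Audibert and Bubeck 2010, sharpening Auer et al. 2002). That guarantee is empty until there have been about as many rounds as players, even if just one player is a deceiver.

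I shall show that it is the number of deceivers which enters polynomially, while the number of players enters only logarithmically. I shall also show that once there are many more than $n/k$ deceivers, no strategy can lower Schurz's $1/(2k)$ appreciably below $1/(2(k+1))$. This lower bound, Theorem 2, is the central result. It covers every way of aggregating advice, including nonmonotone and randomly chosen ones.

**3. Prediction Games with Coins and Deceivers.** A *world* designates, once and for all, at most $d$ players as *deceivers*, where $0\le d<m$. The others are *honest*. The collective is not told who is which. Round $t$ has four steps.

1. The world fixes $e_t$ and the honest players' predictions, without disclosing them. They may be random and may depend on everything in earlier rounds.
2. The collective tosses fresh coins. Using its tosses and the past events and advice, it assigns to each member a function from $\{0,1\}^m$ to $\{0,1\}$. The average of these functions is its *rule* $f_t:\{0,1\}^m\to\{0,1/k,\dots,1\}$.
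3. The deceivers learn everything fixed so far and jointly choose their predictions.
4. The members predict, $a_t$ and $e_t$ become public, and the collective has mean loss $|f_t(a_t)-e_t|$.

Step 2 does not deprive the members of the current advice. Any procedure that looks at the advice and then tosses coins becomes a rule once the tosses are fixed. Thus the deceivers foresee the current round's tosses, as Schurz's systematic deceivers foresee the next favorite. They do not foresee later tosses. Honesty here is a matter of what a player can react to, whereas Schurz's nondeceivers are defined by their records.

> **Definition.** Regret: The *regret* of a strategy in a world is
> $$\max_{P_h\text{ honest}}\ \frac1n\,\mathbb E\sum_{t\le n}\big(|f_t(a_t)-e_t|-l_{t,h}\big).$$
> The *optimal regret* $R=R(n,m,d,k)$ is the infimum over strategies of the supremum of this quantity over worlds. I say *total* regret when the factor $1/n$ is omitted.

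Two elementary observations explain why this is the place to look for an improvement on $1/(2k)$.

*Observation A. Without coins, regret at least $1/(2k)$ can be forced even if $d=0$.* Let $P_1$ always predict 1 and everyone else 0. The world can compute $f_t(a_t)$ in step 1, and it sets $e_t=1$ just when $f_t(a_t)=0$. The collective's loss then exceeds $|1/(2k)-e_t|$ by at least $1/(2k)$ in every round, and $|1/(2k)-e_t|$ is a fixed weighted average of the losses of $P_1$ and $P_2$.

*Observation B. If all players may deceive and all count as competitors, then regret at least $1/(2k)-1/(2m)$ can be forced despite coins.* Let the events be independent fair bits. If $f_t$ is constant, all players predict correctly, and the collective's expected loss is $1/2$. Otherwise there are vectors $a^0,a^1$, differing in one coordinate, with $f_t(a^0)\ge f_t(a^1)+1/k$. The players announce $a^{e_t}$. The collective's expected loss is then at least $1/2+1/(2k)$, and the players' average expected loss is at most $1/2+1/(2m)$.

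Several neighboring models have been studied. Chernov et al. (2010) allow advice that depends on the learner's coming decision, for a learner with a continuum of decisions. Bayraktar, Poor, and Zhang (2021) set a malicious expert beside a stochastic honest one and study the damage done to multiplicative weights. Amir et al. (2020) study stochastic losses under a limited total amount of corruption. Seldin et al. (2014) interpolate between full information and bandits by limiting how many experts may be consulted. In the present game all advice is visible, and the difficulty is that some of it depends on the coin. To my knowledge, the optimal regret of this game has not been determined before.

**4. The Guessing Collective.** My first strategy, gMI, improves on $1/(2k)$ however many deceivers there are. In each round, with probability $1/(k+1)$, all members ignore the advice and predict a fresh fair bit. Otherwise the round is *active*. In an active round, gMI computes exponential weights $q_t$ from the earlier active rounds only, and

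$$j:=\min\{k,\lfloor(k+1)\,q_t\cdot a_t\rfloor\}$$

members predict 1. For $k=1$, the active rule is the weighted majority rule of Littlestone and Warmuth (1994).

> **Theorem 1.** In every world of Section 3, the regret of gMI is at most
> $$\frac1{2(k+1)}+\sqrt{\frac{\ln m}{n}}.$$

*Proof:* In an active round, $j\le(k+1)\,q_t\cdot a_t\le j+1$. Using the left inequality if $e_t=0$ and the right one if $e_t=1$, we get

$$|j/k-e_t|\le\frac{k+1}{k}\,|q_t\cdot a_t-e_t|=\frac{k+1}{k}\,q_t\cdot l_t.$$

Let $P_h$ be honest. Her loss is fixed before the round is declared active, so her expected loss in active rounds is $k/(k+1)$ times her expected total loss. A guess has expected loss $1/2$. Applying (1) to the active rounds bounds the expected total regret by

$$\frac{n}{2(k+1)}+\frac{k+1}{k}\cdot\frac{\ln m}{\eta}+\frac{\eta n}{8}\ \le\ \frac n{2(k+1)}+\sqrt{n\ln m}.$$

The same bound on total regret holds if gMI plays fewer than $n$ rounds. QED

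It looks wasteful to discard the advice in a fixed fraction of the rounds. The next section shows that against many deceivers nothing does essentially better.

**5. The Limitation of All Strategies: Camouflaged Deceivers.** Suppose one meta-inductivist follows the majority of three players, one of whom is honest and right with probability $2/3$. The other two can arrange the following joint distribution. With probability $1/2$ all three are right, and otherwise exactly one, chosen uniformly, is right. Each player is then right with probability $2/3$, but the majority is right with probability $1/2$. Moreover, nothing in the record shows which player is honest.

To extend this example to arbitrary rules, we need a distribution of advice under which the rule is useless, although nearly every player has almost exactly a prescribed success rate. The agreement must be close in both directions, since any discrepancy helps to identify the honest player. The first lemma controls these discrepancies by a bound that does not grow with the number of players. Its proof adapts Kingman's (1962) argument for the mean waiting time in a queue to points on a circle.

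> **Lemma 1.** Let $Y_1,\dots,Y_N$ be independent and uniform on $[0,1)$. Let $L\in[0,1]$ be a random variable, which may depend on them in any way. Then
> $$\sum_{i\le N}\big(\Pr(Y_i<L)-\mathbb EL\big)^2\le2\,\mathbb EL.$$

*Proof:* Put $b_i:=\Pr(Y_i<L)-\mathbb EL$ and $\beta:=\sum_ib_i$. Almost surely the $Y_i$ are distinct and nonzero. Let $H$ be the right-continuous function on the real line with $H(0)=0$, a jump of size $b_i$ at each point of $Y_i+\mathbb Z$, and slope $-(\beta+1)$ elsewhere. Then $H(x+1)=H(x)-1$. Define

$$W(x):=\sup_{u\ge0}\,\big(H(x+u)-H(x)\big).$$

The function $W$ is nonnegative, bounded and 1-periodic, and the supremum may be restricted to $u<1$. Thus

$$W(x)=\sup_{0\le u<1}\Big(\sum_jb_j\mathbf 1\{0<(Y_j-x)\bmod1\le u\}-(\beta+1)u\Big).\tag{2}$$

Between consecutive jumps, $W=(c-H)^+$ for a constant $c$, so that $(W^2)'=2(\beta+1)W$. At a jump, the left limit is $W(Y_i-)=(W(Y_i)+b_i)^+$. The total change of $W^2$ over one period is zero. Hence

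$$2(\beta+1)\int_0^1W(x)\,dx=\sum_i\big(W(Y_i-)^2-W(Y_i)^2\big)\le\sum_i\big(2b_iW(Y_i)+b_i^2\big).\tag{3}$$

By rotation invariance, $\omega:=\mathbb EW(x)$ is the same for every fixed $x$. The points $(Y_j-Y_i)\bmod1$ with $j\ne i$ are independent and uniform. So $W(Y_i)$ is distributed like the expression (2) for $W(0)$ with the $i$th indicator term omitted. Omitting this term cannot raise the supremum if $b_i\ge0$, and cannot lower it if $b_i\le0$. In both cases $b_i\,\mathbb EW(Y_i)\le b_i\omega$. Taking expectations in (3) gives $2(\beta+1)\omega\le2\beta\omega+\sum_ib_i^2$, that is, $\omega\le\frac12\sum_ib_i^2$.

Finally, $\sum_ib_i\mathbf 1\{Y_i<L\}-\beta L\le L+W(0)$. This follows by letting $u$ increase to $L$ in (2), and it is trivial if $L=0$. The expectation of the left side is $\sum_ib_i^2$. Therefore $\sum_ib_i^2\le\mathbb EL+\frac12\sum_ib_i^2$. QED

The second lemma constructs the camouflage. It supplies one advice vector for each outcome, and the rule gives the same answer to both. The number $k+1$ enters simply as the number of answers available to the collective.

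> **Lemma 2.** Let $f$ be a function on $\{0,1\}^N$ with at most $k+1$ values, and let $0<\varepsilon\le1/(2(k+1))$. There are random vectors $A^0,A^1\in\{0,1\}^N$ with $f(A^0)=f(A^1)$ such that, for $e=0,1$,
> $$\sum_{i\le N}\Big(\Pr(A^e_i=e)-\tfrac12-\varepsilon\Big)^2\le4(k+1)\varepsilon^2.$$

*Proof:* Let $X,U_1,\dots,U_N$ be independent and uniform on $[0,1)$. For $x\in[0,1)$, let $a(x)$ be the vector with coordinates $\mathbf 1\{U_i\le x\}$. The level sets of $x\mapsto f(a(x))$ partition $[0,1)$ into at most $k+1$ sets, each a finite union of intervals of the form $[u,v)$. Let $x^-$ and $x^+$ be the minimum and the supremum of the level set containing $X$. Define

$$Z^0_i:=\mathbf 1\{U_i\le x^-\},\qquad Z^1_i:=\mathbf 1\{U_i<x^+\}.$$

Then $f(Z^0)=f(a(X))=f(Z^1)$.

Put $L_0:=X-x^-$, $L_1:=x^+-X$ and $\lambda_e:=\mathbb EL_e$. For a set $C$ of measure $|C|$, both $\int_C(x-\inf C)\,dx$ and $\int_C(\sup C-x)\,dx$ are at least $|C|^2/2$. Summing over the level sets and using the Cauchy–Schwarz inequality, we obtain

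$$\lambda_e\ge\frac1{2(k+1)}\ge\varepsilon.\tag{4}$$

Let $Y^0_i:=(X-U_i)\bmod1$ and $Y^1_i:=(U_i-X)\bmod1$. For each $e$, the $N$ variables $Y_i^e$ are independent and uniform. Since $L_0\le X$ and $L_1\le1-X$, the event $Y_i^0<L_0$ is the event $x^-<U_i\le X$, and $Y_i^1<L_1$ is, up to a null set, the event $X<U_i<x^+$. Each coordinate of $a(X)$ is a fair bit. Hence

$$\Pr(Z^e_i=e)=\tfrac12+\Pr(Y^e_i<L_e).$$

Using independent randomization, set $A^e:=Z^e$ with probability $\varepsilon/\lambda_e$, and $A^e:=a(X)$ otherwise. Then $f(A^0)=f(A^1)$, and

$$\Pr(A^e_i=e)-\tfrac12-\varepsilon=\frac{\varepsilon}{\lambda_e}\big(\Pr(Y^e_i<L_e)-\lambda_e\big).$$

By Lemma 1, the squares of these numbers sum to at most $2\varepsilon^2/\lambda_e$. Now apply (4). QED

We can now hide one honest player among $d$ deceivers. The comparison with a reference process in the following proof is the usual method for bandit lower bounds (Auer et al. 2002).

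> **Theorem 2.** Let $0<\varepsilon\le1/(2(k+1))$. For every strategy there is a world with at most $d$ deceivers, whose events are independent fair bits, in which the regret is at least
> $$\varepsilon\left(1-6\varepsilon\sqrt{\frac{(k+1)n}{d+1}}\right)-\frac1{\sqrt n}.$$

*Proof:* Put $N:=d+1$. Players with index above $N$ always predict 0, so we regard rules as functions on $\{0,1\}^N$. For each rule $f$, fix a pair $A^0,A^1$ as in Lemma 2. Write

$$\delta^e_h(f):=\Pr(A^e_h=e)-\tfrac12-\varepsilon,\qquad\Delta_h(f):=\tfrac12\big(\delta_h^0(f)^2+\delta_h^1(f)^2\big).$$

Let $Q_f$ be the law of $(e,A^e)$, where $e$ is an independent fair bit. Under $Q_f$, the rule $f$ has expected loss

$$\tfrac12\,\mathbb Ef(A^0)+\tfrac12\big(1-\mathbb Ef(A^1)\big)=\tfrac12.$$

*The world.* In the *reference process* $Q$, the collective plays its strategy and $(e_t,a_t)$ is drawn from $Q_{f_t}$ in each round. Since $\sum_h\Delta_h(f)\le4(k+1)\varepsilon^2$ for every $f$, some $h\le N$ satisfies

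$$\mathbb E_Q\sum_{t\le n}\Delta_h(f_t)\le\gamma:=\frac{4(k+1)\varepsilon^2n}{d+1}.\tag{5}$$

Fix this $h$. In our world the events are independent fair bits, and $P_h$ is honest. She is right with probability $1/2+\varepsilon$, independently of the event and the past. The other $d$ players among the first $N$ are deceivers.

Let $\tau$ be the first time $t$ with $\sum_{s\le t}\Delta_h(f_s)>1$, or $\infty$ if there is none. At times $t<\tau$, the deceivers draw their advice from $Q_{f_t}$ conditioned on the actual $(e_t,a_{t,h})$. If that condition has $Q_{f_t}$-probability zero, they predict 0. From time $\tau$ onward they copy $P_h$. All the information they need is available in step 3.

*The regret in one round.* Condition on the past and on the tosses of round $t$. This fixes $f_t$ and whether $t<\tau$, and leaves the law of $(e_t,a_{t,h})$ unchanged.

If $t<\tau$, the law of $(e_t,a_t)$ differs from $Q_{f_t}$ only in the marginal of $(e_t,a_{t,h})$. Their total variation distance is $\frac12(|\delta_h^0|+|\delta_h^1|)\le\sqrt{\Delta_h(f_t)}$. So the expected regret against $P_h$ in this round is at least $\varepsilon-\sqrt{\Delta_h(f_t)}$.

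If $t\ge\tau$, the collective's prediction is a function of $a_{t,h}$ alone. Its expected loss is therefore at least $1/2-\varepsilon$, and the expected regret is nonnegative.

By the definition of $\tau$ and the Cauchy–Schwarz inequality, the terms $\sqrt{\Delta_h(f_t)}$ before time $\tau$ sum to at most $\sqrt n$. The expected total regret is thus at least

$$\varepsilon n\Pr(\tau>n)-\sqrt n.\tag{6}$$

*The camouflage lasts.* Let $Q'$ be the law of the game in which the deceivers never switch to copying. This game agrees with ours up to and including the choice of $f_\tau$, so $\Pr(\tau\le n)=Q'(\tau\le n)$.

The relative entropy of a Bernoulli($u$) law with respect to a Bernoulli($v$) law is at most $(u-v)^2/(v(1-v))$. For $v=1/2+\varepsilon$ we have $v(1-v)\ge3/16$. The chain rule and (5) give

$$\mathrm{KL}(Q\,\|\,Q')\le\tfrac{16}3\,\mathbb E_Q\sum_{t\le n}\Delta_h(f_t)\le\tfrac{16}3\gamma.$$

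By Markov's inequality $Q(\tau\le n)\le\gamma$, and by Pinsker's inequality

$$\Pr(\tau\le n)\le\min\{1,\ \gamma+\sqrt{8\gamma/3}\}\le3\sqrt\gamma.$$

Insert this into (6) and divide by $n$. QED

The world of Theorem 2 has no demonic stream of events. It even contains an honest player with a constant advantage, whom it would suffice to follow. The collective just cannot find her in time.

**6. Deception Recording and the Auditing Collective.** I now turn to a strategy for worlds with fewer deceivers. Like Schurz's avoidance meta-inductivist, the *auditing collective* auMI records how much worse each player does when she is followed. But a player with a bad record is not avoided. She becomes a *suspect*, and from then on she is scored only by the losses she causes as a favorite, suitably rescaled. For an honest player this score is still unbiased. False accusations are therefore cheap, and auMI can accuse on weak evidence.

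The strategy works in phases $r=0,1,\dots$, with

$$K_r:=2^r\lceil k\ln m\rceil,\qquad B_r:=\sqrt{nK_r/k}.$$

If $K_r>n/k$, phase $r$ consists in playing a fresh copy of gMI for all remaining rounds. Otherwise it is an *auditing phase*. Dropping the index $r$, we then have

$$1\le K\le B\le n/k,\qquad\sqrt{n\ln m}\le B.\tag{7}$$

An auditing phase starts afresh, and all sums below run over its rounds only. Initially every player is in the *pool* and has *record* $D_i=0$. There are $M:=\min\{K,m\}$ *slots*. When there are $s$ suspects, they occupy slots $1,\dots,s$ in order of accusation, and the other slots are *free*. Each slot $j$ receives a charge $z_{t,j}\ge0$ in each round. Put

$$\varphi(x):=\sqrt{n/\ln m}\;x\ln x-2\sqrt{n/k}\,\sqrt x.$$

A round runs as follows.

1. Let $q_t$ be the exponential weights on the pool. Let $x_t$ be the probability vector on the slots that minimizes
$$F_t(x):=\sum_j\varphi(x_j)+\sum_{u<t}x\cdot z_u.$$
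2. Each member independently draws a slot from $x_t$. If it is occupied she follows its occupant, and if it is free she follows a player drawn from $q_t$. Let $p_{t,i}$ be the resulting probability of following $P_i$, and $y_{t,i}$ the fraction of members who do so.
3. A free slot is charged $q_t\cdot l_t$. A slot $j$ occupied by $P_i$ is charged $y_{t,i}l_{t,i}/x_{t,j}$.
4. The record of each pool player changes by $(y_{t,i}-p_{t,i})l_{t,i}$. Those whose record now exceeds $4B/K$ leave the pool and become suspects, in order of index. Their records are frozen.
5. If there are at least $K$ suspects, or if $\sum_iD_i>4B$, an *alarm* ends the phase.

Every round of the phase begins with fewer than $K$ suspects. So each suspect has a slot, and a free slot exists exactly when the pool is nonempty.

The rescaled charges are the usual bandit estimates (Auer et al. 2002). The square-root term of $\varphi$ goes back to Audibert and Bubeck (2010), and its combination with entropy was used for delayed bandits by Zimmert and Seldin (2020). The purpose of the audit is to confine this bandit method to a small set of players.

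> **Theorem 3.** The strategy auMI does not use $d$. In every world of Section 3 with at most $d$ deceivers, its regret is at most
> $$88\left(\sqrt{\frac{\ln m}{n}}+\min\Big\{\frac1k,\sqrt{\frac d{kn}}\Big\}\right).$$

*Proof:* Fix an honest player $P_h$. Within a round, conditional expectations are taken just before the members draw their favorites. Thus $x_t$, $p_t$ and the honest losses are fixed, and $y_{t,i}$ has mean $p_{t,i}$ and variance at most $p_{t,i}/k$.

*Claim 1. Given the history before a phase, its expected total regret against $P_h$ is at most $11B$.*

For a gMI phase this follows from Theorem 1, since then $B>n/k$ and $B\ge\sqrt{n\ln m}$. Consider an auditing phase. The collective's loss in round $t$ is $y_t\cdot l_t$, which equals $x_t\cdot z_t$ plus the change in $\sum_iD_i$. This change is at most 1 per round, so the final sum of records is at most $4B+1\le5B$. Hence

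$$\sum_ty_t\cdot l_t\le\sum_tx_t\cdot z_t+5B.\tag{8}$$

Next we compare $\sum_tx_t\cdot z_t$ with the best slot. All coordinates of $x_t$ are positive, because $\varphi'(0+)=-\infty$. The first-order condition at $x_t$ gives

$$F_{t+1}(x_{t+1})-F_t(x_t)=x_t\cdot z_t+\sum_j\big[z_{t,j}v_j+\varphi(x_{t,j}+v_j)-\varphi(x_{t,j})-\varphi'(x_{t,j})v_j\big],$$

where $v:=x_{t+1}-x_t$. A bracket with $v_j\ge0$ is nonnegative. Since $\varphi''$ is decreasing, a bracket with $v_j<0$ is at least $z_{t,j}v_j+\varphi''(x_{t,j})v_j^2/2$, and hence at least $-z_{t,j}^2/(2\varphi''(x_{t,j}))$. Further, $\sum_j\varphi(x_j)$ is negative at the vertices of the simplex, and is everywhere at least $-\sqrt{n\ln m}-2\sqrt{nM/k}\ge-3B$. Summing over the phase yields

$$\sum_tx_t\cdot z_t\le\min_j\sum_tz_{t,j}+3B+\sum_t\sum_j\frac{z_{t,j}^2}{2\varphi''(x_{t,j})}.\tag{9}$$

A free slot is charged at most 1. A slot occupied by $P_i$ is charged at most $y_{t,i}/p_{t,i}$, whatever the deceivers do. In both cases the conditional mean of $z_{t,j}^2$ is at most $1+1/(kx_{t,j})$. Also

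$$1/\varphi''(x)\le\min\big\{x\sqrt{(\ln m)/n},\ 2x^{3/2}\sqrt{k/n}\big\}.$$

Use the first bound for the term 1 and the second for the term $1/(kx_{t,j})$. As $\sum_j\sqrt{x_{t,j}}\le\sqrt K$, the last sum in (9) has expectation at most $\frac12\sqrt{n\ln m}+\sqrt{nK/k}\le\frac32B$.

It remains to compare the best slot with $P_h$. Put $\hat l_t:=l_{t,h}$ while $P_h$ is in the pool, and $\hat l_t:=y_{t,h}l_{t,h}/p_{t,h}$ afterward. Since $P_h$ is honest, $\hat l_t$ has conditional mean $l_{t,h}$. If she occupies a slot during some round of the phase, consider that slot. Otherwise consider slot $M$. The chosen slot is free as long as she is in the pool, and is charged $\hat l_t$ afterward. So (1), with deletions, shows that on every run

$$\min_j\sum_tz_{t,j}\le\sum_t\hat l_t+B.\tag{10}$$

Whether a round belongs to the phase is settled before its draws. We may therefore take expectations in (8)–(10) and replace $\hat l_t$ by $l_{t,h}$. The resulting bound is $(5+3+\frac32+1)B\le11B$.

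*Claim 2. If $K\ge2d$, an auditing phase raises an alarm with probability at most $1/4$, given the history before it.*

Freeze all records when the phase ends. The record of an honest player is then a martingale, and the final honest records satisfy $\sum_i\mathbb ED_i^2\le n/k$. A suspect has $D_i^2>16B^2/K^2=16n/(kK)$. So the expected number of honest suspects is at most $K/16$. The first kind of alarm requires at least $K-d\ge K/2$ of them, and thus has probability at most $1/8$.

No record ever exceeds $4B/K+1$. By (7), the deceivers' records sum to at most $(K/2)(4B/K+1)\le\frac52B$. The second kind of alarm therefore requires the sum of the honest records to exceed $\frac32B$. This sum is a martingale. Each increment is a centered average of $k$ conditionally independent variables with values in $[0,1]$, so its final variance is at most $n/(4k)\le B^2/4$. By Kolmogorov's maximal inequality, it ever exceeds $\frac32B$ with probability at most $1/9$. Since $1/8+1/9<1/4$, the claim follows.

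*Summation.* Let $r^*$ be the first index with $K_{r^*}\ge2d$. Then $K_{r^*}\le\max\{2k\ln m,4d\}$. By Claim 2, phase $r^*+j$ begins with probability at most $4^{-j}$. By Claim 1, the expected total regret is at most

$$11B_{r^*}\Big(\sum_{j\ge0}2^{-j/2}+\sum_{j\ge1}(\sqrt2/4)^j\Big)\le44B_{r^*}\le88\big(\sqrt{n\ln m}+\sqrt{nd/k}\big).$$

Alternatively, every auditing phase has $B_r\le n/k$, so these phases together contribute at most $11(n/k)\sum_{j\ge0}2^{-j/2}\le38n/k$. Adding the bound of Theorem 1 for a possible last phase gives at most $39n/k+\sqrt{n\ln m}$. Take the smaller bound and divide by $n$. QED

The proof also bounds the total regret over any initial part of the $n$ rounds. So the horizon need not be known: restarting auMI with horizons $1,2,4,\dots$ multiplies the bound by less than 4.

**7. Conclusions.**

*7.1. The Optimal Regret.* The three theorems fit together as follows.

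> **Theorem 4.** For the game of Section 3, with $n,k\ge1$, $m\ge2$ and $0\le d<m$, the following hold:
>
> 4.1. Order of magnitude: $\rho/214\le R\le88\rho$, where
> $$\rho:=\min\Big\{1,\sqrt{\frac{\ln m}n}\Big\}+\min\Big\{\frac1k,\sqrt{\frac d{kn}}\Big\}.$$
>
> 4.2. Sharp constant: Along any sequence of parameters with $k^2(\ln m)/n\to0$,
> $$2(k+1)R\to\begin{cases}0&\text{if }kd/n\to0,\\[2pt]1&\text{if }kd/n\to\infty.\end{cases}$$

*Proof* (Theorem 4.1): The upper bound follows from Theorem 3 and $R\le1$.

For the lower bound I first recall the standard argument without deceivers. Put $r:=\min\{n,\lfloor\log_2m\rfloor\}$, and take $r$ disjoint blocks of $b:=\lfloor n/r\rfloor\ge n/(2r)$ rounds. Let $2^r$ players predict constantly on each block, in all possible combinations, and let all other predictions be 0. If the events are independent fair bits, the collective's expected total loss is $n/2$. The best player's expected total loss is at most $n/2-r\,\mathbb E|S|/2$, where $S$ is a sum of $b$ independent random signs. From $\mathbb ES^2=b$, $\mathbb ES^4\le3b^2$ and Hölder's inequality we get $\mathbb E|S|\ge\sqrt{b/3}$. So some fixed event sequence forces regret at least $\sqrt{r/(24n)}$. Consequently

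$$1/\sqrt n\le5R,\qquad\min\{1,\sqrt{(\ln m)/n}\}\le10R.\tag{11}$$

Now apply Theorem 2 with

$$\varepsilon:=\min\Big\{\frac1{2(k+1)},\ \frac1{12}\sqrt{\frac{d+1}{(k+1)n}}\Big\}\ \ge\ \frac1{17}\min\Big\{\frac1k,\sqrt{\frac d{kn}}\Big\}.$$

It gives $R\ge\varepsilon/2-1/\sqrt n$, whence $\varepsilon\le12R$ by (11). Therefore $\rho\le(10+17\cdot12)R=214R$.

*Proof* (Theorem 4.2): The first case follows from Theorem 4.1. For the second, Theorem 1 and Theorem 2 with $\varepsilon=1/(2(k+1))$ give

$$1-3\sqrt{\frac n{(k+1)(d+1)}}-\frac{2(k+1)}{\sqrt n}\ \le\ 2(k+1)R\ \le\ 1+2(k+1)\sqrt{\frac{\ln m}n}.$$

Both sides tend to 1. QED

Table 1 sets these results beside the observations of Section 3. The upper bounds in its first two rows come from Schurz's rounding applied to (1).

TABLE 1. OPTIMAL ASYMPTOTIC REGRET OF $k$ MEMBERS WHEN $k^2\ln m=o(n)$.

| Coins | Competitors | Deceivers | Regret |
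|---|---|---|---|
| No | Honest players | Any $d<m$ | $\sim1/(2k)$ |
| Yes | All players | All players, $m/k\to\infty$ | $\sim1/(2k)$ |
| Yes | Honest players | $kd/n\to\infty$ | $\sim1/(2(k+1))$ |
| Yes | Honest players | $kd/n\to0$ | $o(1/k)$ |

*7.2. Epistemological Consequences.* Schurz observes that real-valued games are kinder to the meta-inductivist than binary ones. Theorem 4 measures how much of this difference survives randomization. For a collective of fixed size, the optimal regret tends to zero if and only if $\ln m=o(n)$ and $d=o(n)$. The collective can thus afford to take nearly exponentially many methods seriously, but only sublinearly many of them may react to its present choice. A real-valued forecaster needs only the first condition.

For example, let $d=n^2$ and $m=n^2+1$. The optimal regret of a real-valued forecaster tends to 0. That of a single binary meta-inductivist tends to $1/2$ without coins, and to exactly $1/4$ with them.

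The persistent loss concerns games in which the number of deceivers grows with the horizon. For fixed $m$ the regret tends to zero, and what Theorem 2 shows is that a regret of order $1/k$ can last for on the order of $kd$ rounds. The positive results concern expected mean success, and they assume that the events and the honest players cannot react to the current tosses. They therefore need a premise that Schurz's Theorem 5 does not.

Two questions remain open. I have determined $R$ only up to constant factors when $kd$ is comparable to $n$. And Theorem 3 does not cover deceivers who foresee the tosses of later rounds, although the lower bounds apply to them a fortiori.

## REFERENCES

Amir, Idan, Idan Attias, Tomer Koren, Roi Livni, and Yishay Mansour (2020), "Prediction with Corrupted Expert Advice", arXiv:2002.10286.

Audibert, Jean-Yves, and Sébastien Bubeck (2010), "Regret Bounds and Minimax Policies under Partial Monitoring", *Journal of Machine Learning Research* 11: 2785–2836.

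Auer, Peter, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire (2002), "The Nonstochastic Multiarmed Bandit Problem", *SIAM Journal on Computing* 32: 48–77.

Bayraktar, Erhan, H. Vincent Poor, and Xin Zhang (2021), "Malicious Experts versus the Multiplicative Weights Algorithm in Online Prediction", *IEEE Transactions on Information Theory* 67; arXiv:2003.08457.

Cesa-Bianchi, Nicolò, and Gábor Lugosi (2006), *Prediction, Learning, and Games*. Cambridge: Cambridge University Press.

Chernov, Alexey, Yuri Kalnishkan, Fedor Zhdanov, and Vladimir Vovk (2010), "Supermartingales in Prediction with Expert Advice", *Theoretical Computer Science* 411: 2647–2669.

Kingman, J. F. C. (1962), "Some Inequalities for the Queue GI/G/1", *Biometrika* 49: 315–324.

Littlestone, Nick, and Manfred K. Warmuth (1994), "The Weighted Majority Algorithm", *Information and Computation* 108: 212–261.

Schurz, Gerhard (2008), "The Meta-inductivist's Winning Strategy in the Prediction Game: A New Approach to Hume's Problem", *Philosophy of Science* 75: 278–305.

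——— (2019), *Hume's Problem Solved: The Optimality of Meta-Induction*. Cambridge, MA: MIT Press.

Seldin, Yevgeny, Peter Bartlett, Koby Crammer, and Yasin Abbasi-Yadkori (2014), "Prediction with Limited Advice and Multiarmed Bandits with Paid Observations", in *Proceedings of the 31st International Conference on Machine Learning*.

Zimmert, Julian, and Yevgeny Seldin (2020), "An Optimal Algorithm for Adversarial Bandits with Arbitrary Delays", in *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*.
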